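# Global Newton acceleration: a characterization of the regularizers that allow it

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton steps on the manifolds identified by the proximal gradient method converge quadratically, but only after an unknown time. We determine for which convex regularizers $g$ Newton steps give fast convergence from the start, whatever the smooth term. The answer depends on one number $D(g)$, which measures how far the second differences of $g$ are from defining ellipsoids. For every $g$, we construct a method that reaches accuracy $\varepsilon$ in $O(D(g)^3\log(1/\varepsilon))$ Newton steps, with no condition number, qualification condition or barrier. Conversely, for every $g$, any deterministic method needs order $D(g)^{2/7}$ Newton steps to gain a constant factor, even on quadratic losses. Self-concordance is thus sufficient but not necessary: $D(g)$ can stay bounded while all barrier parameters grow polynomially with the dimension. We also show that a long chain of nested structures rules out a fast global method.

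## 1 Introduction

Regularized problems of data analysis take the form

$$\min_{x\in\mathbb R^n}\ F(x)\triangleq f(x)+g(x),\tag{$\mathcal P$}$$

where $f$ is a smooth loss and $g$ is a known nonsmooth function, such as the $\ell_1$ or the nuclear norm. Such functions are smooth along certain manifolds, and a long line of work builds Newton methods on this fact [15, 17, 19].

Bareilles, Iutzeler and Malick [5] alternate a proximal gradient step, which reveals a manifold, with a Riemannian Newton step on that manifold. They call this *Newton acceleration*, and prove quadratic convergence to nondegenerate solutions. The guarantee begins once the final manifold is reached, and they stress that this moment cannot be recognized. Known bounds on it depend on the conditioning and on the margin in the qualification condition [24]. Later work weakens the local assumptions [4, 14], or adds global rates that involve regularity constants of the objective [2].

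The appeal of Newton's method, however, is its indifference to conditioning. This raises the question studied here: *for which convex regularizers can Newton steps solve $(\mathcal P)$ quickly from the start, for all convex losses?* Interior-point theory gives a sufficient condition, namely a self-concordant barrier with small parameter for the epigraph of $g$ [23]. We know of no necessary and sufficient one.

We give such a condition, up to polynomial factors. For $\delta>0$, consider

$$U(x,\delta)\triangleq\{h:\ g(x+h)+g(x-h)-2g(x)\le\delta\}.$$

This set is an ellipsoid when $g$ is quadratic. In general it is a symmetric convex body, a finite-scale relative of the Dupin indicatrix [11]. Let $D(g)$ be the supremum, over $x$ and $\delta$, of its Banach–Mazur distance to an ellipsoid. We prove two results for every convex $g$.

- A method using $O(D(g)^3\log(1/\varepsilon))$ Newton steps reaches accuracy $\varepsilon$ (Theorem 3.5).
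- Every deterministic method needs order $D(g)^{2/7}$ Newton steps to reduce the gap by a constant factor (Theorem 4.2). It may choose its subspaces and its convex quadratic models freely.

So fast global Newton acceleration exists exactly when $g$ has an approximate Hessian at every point and every scale. These Hessians need not vary smoothly, nor derive from a potential.

The closest earlier work is the theory of Nesterov and Nemirovskii [23]. A barrier with parameter $\nu$ gives $D(g)\le3\nu$, but no converse holds (Proposition 5.4). Ellipsoidal approximations of symmetrized convex sets also define the symmetry parameter of Laddha, Lee and Vempala [13], who combine it with strong self-concordance for sampling. Our method alternates a splitting scheme with a change of metric, in the spirit of Chubanov's rescaling algorithm [8]. The form of our result is inspired by the universality of mirror descent [25].

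Lower bounds are known for matrix–vector products [6, 9], for second-order oracles [3], and for proximal or ball oracles in a fixed geometry [1, 7, 27]. Here the nonsmooth term is arbitrary and fully known, and the algorithm chooses the geometry at each step.

Section 2 sets up the model. Section 3 presents the algorithm, and Section 4 the lower bound. Section 5 draws consequences. One proof is deferred to an appendix.

## 2 Preliminaries: definitions, recalls, and examples

**Assumption 1.** The function $f:\mathbb R^n\to\mathbb R$ is convex and differentiable. The function $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is closed and convex, its domain has nonempty interior, and its epigraph contains no line.

### 2.1 Newton methods and distortion

A *model* is a function $\varphi$ that is convex quadratic on an affine subspace and $+\infty$ elsewhere.

**Definition 2.1.** A *Newton step* with model $\varphi$ returns the minimizer $x$ of $f+\varphi$, together with $f(x)$ and $\nabla f(x)$. A *Newton method* is a deterministic procedure that knows $g$, chooses models successively from the previous answers, and outputs a point. Only Newton steps are counted.

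The minimizer will be unique wherever we use this definition. For quadratic $f$, a Newton step is one linear system. Taking for $\varphi$ the indicator of a point gives a gradient, hence a proximal gradient step. For quadratic $f$, taking a tangent space gives the Riemannian step of [5], provided the term added to $f$ is convex, as it is for the $\ell_1$ norm. Taking the Taylor expansion of a barrier gives an interior-point step.

For $x\in\operatorname{int}\operatorname{dom}g$ and $\delta>0$, the set $U(x,\delta)$ is a compact, convex, symmetric neighborhood of $0$.

**Definition 2.2.** Let $D(x,\delta)$ be the least $D$ such that $E\subset U(x,\delta)\subset D\,E$ for some centered ellipsoid $E$. The *distortion* of $g$ is $D(g)\triangleq\sup_{x,\delta}D(x,\delta)$.

We measure accuracy against

$$F_{x_0,\delta}\triangleq\min\{F(x):x\in x_0+U(x_0,\delta)\}.$$

If $g$ is finite and $F$ has a minimizer, this equals $\min F$ for $\delta$ large enough.

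### 2.2 Recalls on convex geometry

We use three classical facts; see [26] for the first two and [16] for the third.

**John's theorem.** A norm on a space of dimension $m$ satisfies $\|\cdot\|\le|\cdot|\le\sqrt m\,\|\cdot\|$ for some Euclidean norm $|\cdot|$. In particular $D(g)\le\sqrt n$.

**Kadec–Snobar theorem.** A subspace of dimension $m$ of a normed space is the range of a projection of norm at most $\sqrt m$. By duality, in finite dimension, a subspace of codimension $m$ is the kernel of such a projection.

**Lewis's lemma.** Let $b_1,\dots,b_N$ be nonzero vectors spanning a space of dimension $m$, and let $\pi_l>0$. This space has an inner product for which

$$\sum_l\pi_l\frac{\langle b_l,b\rangle}{|b_l|}\,b_l=b\quad\text{for all }b.\tag{2.1}$$

Taking traces gives $\sum_l\pi_l|b_l|=m$.

### 2.3 Running examples

**Example 2.3 (well-conditioned functions).** If $g$ is $\mu$-strongly convex with $L$-Lipschitz gradient in some Euclidean norm, then $D(g)\le\sqrt{L/\mu}$.

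**Example 2.4 ($\ell_1$ and nuclear norms).** For the $\ell_1$ norm,

$$U(x,\delta)=\Big\{h:\sum_i(|h_i|-|x_i|)_+\le\delta/2\Big\}.$$

For small $\delta$, this set is long along the support of $x$ and thin across it. The manifold used in [5] is thus its degenerate limit. At $x=0$ it is a cross-polytope, so $D(g)=\sqrt n$.

For any norm $g$ and any $f\ge0$, all minimizers of $F$ lie in $U(0,\delta)$ as soon as $\delta\ge2f(0)$. This applies in particular to the nuclear norm.

## 3 A globally convergent Newton method

We first lift the problem to a cone (Section 3.1). We then construct a substitute for the gradient of a barrier (Section 3.2), and use it in the algorithm (Section 3.3). Throughout, we set

$$\bar D\triangleq7D(g),\qquad A\triangleq4\bar D^2 .$$

### 3.1 Conic lifting

Let $\mathcal K\subset\mathbb R^{n+2}$ be the closed cone generated by $\operatorname{epi}g\times\{1\}$. It is convex and pointed, and has nonempty interior. Write $y\preceq z$ when $z-y\in\mathcal K$. Problem $(\mathcal P)$ amounts to minimizing over $\mathcal K$ the function

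$$\psi(x,t,\rho)\triangleq f(x)+t\ \text{ if }\rho=1,\qquad\psi(x,t,\rho)\triangleq+\infty\ \text{ otherwise.}$$

Each $z\in\operatorname{int}\mathcal K$ defines a norm

$$\|y\|_z\triangleq\min\{c\ge0:-cz\preceq y\preceq cz\}=\max_{s\in\mathcal K^*\setminus\{0\}}\frac{|\langle s,y\rangle|}{\langle s,z\rangle}.$$

The second expression shows that $z\mapsto\|y\|_z$ is convex, nonincreasing for $\preceq$, and homogeneous of degree $-1$.

**Lemma 3.1.** *For every $z\in\operatorname{int}\mathcal K$, there is a Euclidean norm with $\|\cdot\|_z\le|\cdot|\le\bar D\|\cdot\|_z$. Consequently,*

$$y_1,\dots,y_N\in\mathcal K,\quad\sum_iy_i\preceq z\quad\Longrightarrow\quad\sum_i\|y_i\|_z^2\le\bar D^2.\tag{3.1}$$

*Proof.* After scaling, $z=(x,g(x)+\delta,1)$ with $x\in\operatorname{int}\operatorname{dom}g$ and $\delta>0$. A linear change of coordinates, which translates $x$ and subtracts an affine minorant of $g$, reduces to the case $x=0$ and $g\ge g(0)=0$. Write $U=U(0,\delta)$.

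For $|\rho|<1$, we have $\|(h,t,\rho)\|_z\le1$ if and only if, for both signs,

$$(1\pm\rho)\,g\Big(\frac{\pm h}{1\pm\rho}\Big)\le\delta\pm t .$$

The map $c\mapsto c\,g(h/c)$ is nonincreasing. These inequalities therefore imply $h\in2U$ and $|t|\le\delta$. Conversely, they hold when $2h\in U$, $|t|\le\delta/2$ and $|\rho|\le1/2$.

So the unit ball of $\|\cdot\|_z$ lies between $P/2$ and $2P$, where $P=U\times[-\delta,\delta]\times[-1,1]$. The body $P$ is within a factor $(D(g)^2+2)^{1/2}\le\sqrt3\,D(g)$ of an ellipsoid. The first claim follows since $4\sqrt3<7$.

For (3.1), note that $\|\sum_i\pm y_i\|_z\le1$ for all signs. Averaging $|\sum_i\pm y_i|^2$ over the signs gives $\sum_i|y_i|^2\le\bar D^2$. ∎

### 3.2 Centering without a barrier

For $z\in\operatorname{int}\mathcal K$, define a set of linear forms by

$$\Sigma(z)\triangleq\big\{s:\ \langle s,z\rangle\le A,\ \ \langle s,y\rangle\ge\|y\|_z\text{ for all }y\in\mathcal K\big\}.$$

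These are two properties of the negative gradient of a logarithmically homogeneous barrier with parameter $A$. They are the only ones we need, and the next lemma shows that distortion alone provides them.

**Lemma 3.2.** *The set $\Sigma(z)$ is nonempty for every $z\in\operatorname{int}\mathcal K$.*

*Proof.* For $w\in\mathcal K$, let $q(w)$ be the supremum of $\sum_i\|y_i\|_z$ over all finite decompositions $w=\sum_iy_i$ with $y_i\in\mathcal K$. (The quantity $q(z)$ is known as information storability; see [18].) The function $q$ is superadditive and positively homogeneous, hence concave. It dominates $\|\cdot\|_z$.

Suppose that $q(z)\le A$. Then $q$ is finite on $\mathcal K$, because it is monotone and every $w\in\mathcal K$ is dominated by a multiple of $z$. Any supergradient $s$ of $q$ at $z$ satisfies $\langle s,z\rangle=q(z)$ and $\langle s,\cdot\rangle\ge q$ on $\mathcal K$, so $s\in\Sigma(z)$.

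It remains to bound $q(z)$. We do so by applying (3.1) at a random point. Let $z=\sum_iy_i$ with $y_i\in\mathcal K\setminus\{0\}$, and set $\eta_i=\|y_i\|_z\in(0,1]$. Choose $s_i\in\mathcal K^*$ with $\langle s_i,z\rangle=1$ and $\langle s_i,y_i\rangle=\eta_i$. Let the $\chi_i$ be independent Bernoulli variables with means $\eta_i$. For $\theta>0$, set

$$Z=\theta z+\sum_i\chi_i\,y_i/\eta_i\ \in\operatorname{int}\mathcal K .$$

Since $\|y_i/\eta_i\|_Z\ge1/\langle s_i,Z\rangle$, inequality (3.1) at $Z$ gives

$$\sum_i\frac{\chi_i}{\langle s_i,Z\rangle^{2}}\le\bar D^2 .$$

Moreover,

$$\mathbb E\big[\langle s_i,Z\rangle\mid\chi_i=1\big]=\theta+1+\sum_{j\ne i}\langle s_i,y_j\rangle\le2+\theta .$$

Taking expectations and using Jensen's inequality, we get $\sum_i\eta_i\le(2+\theta)^2\bar D^2$. Letting $\theta\to0$ yields $q(z)\le A$. ∎

The map $\Sigma$ need not be monotone. Its resolvent nevertheless has nonempty values.

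**Lemma 3.3.** *Fix an inner product on $\mathbb R^{n+2}$, and use it to identify linear forms with vectors. For all $w$ and all $\lambda>0$, there are $z\in\operatorname{int}\mathcal K$ and $u\in\lambda\Sigma(z)$ with $z-u=w$.*

*Proof.* On $\operatorname{int}\mathcal K$, the map $\Sigma$ has nonempty convex values and a closed graph. It is locally bounded, since its elements lie in $\mathcal K^*$ and satisfy $\langle s,z\rangle\le A$.

Fix $e\in\operatorname{int}\mathcal K$. For large $m$, the set $C_m=\{z\in e/m+\mathcal K:|z|\le m\}$ is a compact convex subset of $\operatorname{int}\mathcal K$ containing $e$. Apply Kakutani's theorem to

$$(z,s)\mapsto\{\operatorname{proj}_{C_m}(w+\lambda s)\}\times\Sigma(z)$$

on $C_m\times\operatorname{conv}\Sigma(C_m)$. We obtain $z=\operatorname{proj}_{C_m}(w+\lambda s)$ with $s\in\Sigma(z)$. Testing the projection inequality at $e$ gives

$$\langle z-w,z-e\rangle+\lambda\|e\|_z\le\langle z-w,z-e\rangle+\lambda\langle s,e\rangle\le\lambda\langle s,z\rangle\le\lambda A .$$

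Hence $|z|\le c$ and $\|e\|_z\le c$, for a constant $c$ independent of $m$. The second bound means $z\in e/c+\mathcal K$. For $m>c$, the point $z$ is thus interior to $C_m$, and $z=w+\lambda s$. ∎

### 3.3 Linear convergence

The algorithm works in phases. Each phase freezes one metric, and alternates Newton steps with centering steps. Its parameters are

$$R=3A\bar D,\qquad\lambda=\frac{R}{8A},\qquad J=\lceil12R\rceil .$$

> **Algorithm 1.** Input: $x_0\in\operatorname{int}\operatorname{dom}g$, $\ 0<\delta\le\Delta$, $\ 0<\varepsilon\le\Delta$.
>
> Set $z=(x_0,g(x_0)+\delta,1)$ and $\Gamma=2\Delta$. Repeat $\lceil\log_4(2\Delta/\varepsilon)\rceil$ times:
>
> 1. Take the Euclidean norm $|\cdot|$ of Lemma 3.1 at $z$. Set $z_0=u_0=0$.
> 2. For $j=0,\dots,J-1$:
>    - *(Newton)* Compute $y_{j+1}=\operatorname{argmin}_y\ \frac R\Gamma\psi(y)+\frac12|y-z_j-u_j|^2$.
>    - *(Centering)* Find $z_{j+1}\in\operatorname{int}\mathcal K$ and $u_{j+1}\in\lambda\Sigma(z_{j+1})$ with $z_{j+1}-u_{j+1}=y_{j+1}-u_j$.
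> 3. Let $\bar y$ and $\bar z$ be the averages of $y_1,\dots,y_J$ and $z_1,\dots,z_J$, and let $r=|\bar z-\bar y|$.
> 4. Replace $z$ by $z^+=(\bar y+rz)/(1+r)$, and $\Gamma$ by $\Gamma/4$.
>
> Return the $x$-component of the point $z^+$ with the least value of $\psi$.

Eliminating $t$ from the first subproblem leaves $f$ plus a strongly convex quadratic, so this is one Newton step. For quadratic $f$, all the linear systems in step 2 of a phase share the same matrix. The centering step does not involve $f$.

Since $\|\bar z-\bar y\|_z\le r$, we have

$$(1+r)z^+=\bar y+rz\succeq\bar z.\tag{3.2}$$

Thus $z^+$ is interior to $\mathcal K$. Its last coordinate is $1$, so the algorithm is well defined.

The next lemma is the core of the analysis. A phase reduces the gap, and it also keeps the unknown solution within a *fixed* distance in the new local norm.

**Lemma 3.4.** *Let $y\in\mathcal K\cap\operatorname{dom}\psi$. Suppose that, at the start of a phase,*

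$$\psi(z)-\psi(y)\le\Gamma\qquad\text{and}\qquad\|y\|_z\le3A .$$

*Then either $\psi(z^+)<\psi(y)$, or*

$$\psi(z^+)-\psi(y)\le\Gamma/4\qquad\text{and}\qquad\|y\|_{z^+}\le3A .$$

*Proof.* We follow the ergodic estimate for the alternating direction method [10], which turns out not to require monotonicity of $\Sigma$. Let $\tau=R/\Gamma$. The optimality of $y_{j+1}$ and the centering equation give

$$\begin{aligned}\tau\big(\psi(y_{j+1})-\psi(y)\big)&\le\langle z_j+u_j-y_{j+1},\,y_{j+1}-y\rangle\\&=\langle z_j-z_{j+1}+u_{j+1},\ z_{j+1}-y+u_j-u_{j+1}\rangle .\end{aligned}$$

With $V_j=\frac12|z_j-y|^2+\frac12|u_j|^2$, the last expression equals

$$V_j-V_{j+1}-\tfrac12|z_j-z_{j+1}-u_j+u_{j+1}|^2-\langle u_{j+1},y-z_{j+1}\rangle .$$

By the definition of $\Sigma$, we have $\langle u_{j+1},y-z_{j+1}\rangle\ge\lambda(\|y\|_{z_{j+1}}-A)$.

We now average over $j$, using the convexity of $\psi$ and of $z\mapsto\|y\|_z$. We have $V_0=|y|^2/2\le R^2/2$. Summing the centering equations gives $u_J=J(\bar z-\bar y)$, so $V_J\ge J^2r^2/2$. Therefore

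$$\tau\big(\psi(\bar y)-\psi(y)\big)+\lambda\|y\|_{\bar z}+\frac{Jr^2}2\le\lambda A+\frac{R^2}{2J}.$$

Let $e^+=\psi(z^+)-\psi(y)$. Convexity gives $(1+r)e^+\le\psi(\bar y)-\psi(y)+r\Gamma$. Also, $\tau r\Gamma=Rr\le Jr^2/4+R^2/J$. Hence

$$\frac R\Gamma(1+r)e^++\frac R{8A}\|y\|_{\bar z}+\frac{Jr^2}4\le\frac R8+\frac{3R^2}{2J}\le\frac R4 .$$

If $e^+\ge0$, the three terms on the left are nonnegative. Then $e^+\le\Gamma/4$, $\|y\|_{\bar z}\le2A$ and $r^2\le1/12$. Finally, (3.2) gives $\|y\|_{z^+}\le(1+r)\|y\|_{\bar z}\le3A$. ∎

**Theorem 3.5 (upper bound).** *Let Assumption 1 hold, and suppose that $F(x_0)-F_{x_0,\delta}\le\Delta$. Algorithm 1 returns a point $x$ with $F(x)\le F_{x_0,\delta}+\varepsilon$. It uses at most*

$$C\,D(g)^3\log(2\Delta/\varepsilon)$$

*Newton steps, where $C$ is an absolute constant.*

*Proof.* Let $x^\star$ attain $F_{x_0,\delta}$, and set $y=(x^\star,g(x^\star),1)$. Since $x^\star-x_0\in U(x_0,\delta)$, the initial point $z$ satisfies

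$$2z-y=\big(2x_0-x^\star,\ 2g(x_0)+2\delta-g(x^\star),\ 1\big)\in\mathcal K .$$

So $\|y\|_z\le2\le3A$. Moreover $\psi(z)-\psi(y)\le\Delta+\delta\le2\Delta$.

By Lemma 3.4 and induction, some phase produces a point with $\psi(z^+)\le\psi(y)+\varepsilon$. For $(x,t,1)\in\mathcal K$ we have $F(x)\le\psi(x,t,1)$, which proves the accuracy. Each phase costs $J=O(D(g)^3)$ steps, plus one to evaluate $\psi(z^+)$. ∎

For a norm $g$ and a loss $f\ge0$, Example 2.4 gives the bound $O(D(g)^3\log(4f(0)/\varepsilon))$ for reaching $\min F+\varepsilon$. The loss enters only through $f(0)$.

## 4 A lower bound for every regularizer

We now fix $x_0$ and $\delta$, and write $D=D(x_0,\delta)$. We translate, divide by $\delta$, and move an affine function from $g$ to $f$. These operations preserve the class of Newton methods, so we may assume

$$x_0=0,\qquad\delta=1,\qquad g\ge g(0)=0 .$$

Let $\|\cdot\|$ be the norm with unit ball $U=U(0,1)$. Consider the approximate subdifferential

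$$S\triangleq\{s:\langle s,x\rangle\le g(x)+1\text{ for all }x\}.$$

Since $g\le1$ on $U$, we have $|\langle s,x\rangle|\le2\|x\|$ for $s\in S$. So $S$ is compact and convex.

The support function of $S$ at $x$ is $\inf_{t>0}(g(tx)+1)/t$ [12, Ch. XI], which is at least $\min\{1,g(x)\}$. If $\|x\|>1$, then $g(x)$ or $g(-x)$ exceeds $1/2$. Hence $\|x\|\le2\max_{s\in S}|\langle s,x\rangle|$ for all $x$. By compactness, there are $s_1,\dots,s_N\in S$ with

$$\|x\|\le3\max_i|\langle s_i,x\rangle|\quad\text{for all }x.\tag{4.1}$$

### 4.1 Two linear forms that a model confuses

We look for two linear forms $a$ and $d$ of equal length for a given quadratic model. The form $a$ can be made large at little cost for $g$, whereas making $d$ large is expensive. Both must also satisfy linear constraints.

**Lemma 4.1.** *Let $m\ge1$ be an integer and $\beta\ge1$, with $D>42\,m^{3/2}\beta$. There exists $\sigma\in S$ with the following property. For every positive semidefinite matrix $H$, every subspace $Y$ of dimension less than $m$, and every subspace $Z$ of codimension at most $m$, there are $a,d\in Y^\perp$ and $p\in Z\cap U$ such that*

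$$\sigma+d\in S,\qquad\langle a,Ha\rangle=\langle d,Hd\rangle,\qquad\langle a,p\rangle\ge\beta .$$

*Proof.* Suppose that no $\sigma\in S$ works. Fix a probability vector $\pi$ with $N$ positive entries. Let $(H,Y,Z)$ be a triple for which $\sigma=\sum_l\pi_ls_l$ fails.

*Step 1: a Euclidean seminorm on $Z$.* The set $\mathcal D=\{d\in Y^\perp:\sigma+d\in S\}$ is compact and convex, and contains $0$. Let $\varrho=\max_{d\in\mathcal D}\langle d,Hd\rangle$. For $x\in Z$, define

$$|x|_Z=\sup\{\langle a,x\rangle:\ a\in Y^\perp,\ \langle a,Ha\rangle\le\varrho\}.$$

For each such $a$, some $d\in\mathcal D$ satisfies $\langle d,Hd\rangle=\langle a,Ha\rangle$. The failure of $\sigma$ therefore gives $|x|_Z\le\beta\|x\|$.

The forms $a$ range over the sum of an ellipsoid and a subspace. As $|\cdot|_Z$ is finite on $Z$, its square is a quadratic form there. By construction,

$$|\langle d,x\rangle|\le|x|_Z\quad\text{for }d\in\mathcal D,\ x\in Z.\tag{4.2}$$

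*Step 2: half of the $s_i$ are short for this seminorm.* The vectors $b_l=(1,s_l|_Y)$ span a space of dimension at most $m$. Equip it with the inner product of Lewis's lemma. By Markov's inequality, the set $I=\{i:|b_i|\le2m\}$ satisfies $\pi(I)\ge1/2$.

For $i\in I$, define

$$\pi^i_l=\pi_l+\frac1{2m}\Big(\mathbf 1_{l=i}-\pi_l\frac{\langle b_l,b_i\rangle}{|b_l|}\Big).$$

These numbers are nonnegative, and (2.1) gives $\sum_l\pi^i_lb_l=\sum_l\pi_lb_l$. So $\pi^i$ is a probability vector, and $\sum_l\pi_l^is_l$ agrees with $\sigma$ on $Y$. It follows that

$$\frac{s_i-c_i}{2m}\in\mathcal D,\qquad\text{where }c_i=\sum_l\pi_l\frac{\langle b_l,b_i\rangle}{|b_l|}\,s_l .$$

The form $c_i$ depends linearly on $b_i$. Hence all the $c_i$ vanish on a subspace $Z'\subset Z$ of codimension at most $2m$ in $\mathbb R^n$. By (4.2),

$$|\langle s_i,x\rangle|\le2m|x|_Z\quad\text{for }i\in I,\ x\in Z'.$$

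*Step 3: extension to $\mathbb R^n$.* Let $P$ be a projection with kernel $Z'$ and norm at most $\sqrt{2m}$. Let $|\cdot|_0$ be the Euclidean norm given by John's theorem on its range. Consider the quadratic form

$$Q(x)=8m^2|x-Px|_Z^2+8|Px|_0^2 .$$

We have $\|x-Px\|^2\le8m\|x\|^2$ and $|Px|_0\le2m\|x\|$. For $i\in I$, we also have $|\langle s_i,x\rangle|\le2m|x-Px|_Z+2|Px|_0$. Therefore

$$0\le Q\le96\,m^3\beta^2\|\cdot\|^2\qquad\text{and}\qquad\langle s_i,\cdot\rangle^2\le Q\ \text{ for all }i\in I.\tag{4.3}$$

*Conclusion.* Call a set $I\subset\{1,\dots,N\}$ *good* if some quadratic form $Q$ satisfies (4.3). Every positive probability vector gives mass at least $1/2$ to some good set. By continuity, so does every probability vector.

By the minimax theorem, there is a distribution on good sets that covers each index with probability at least $1/2$. Let $\bar Q$ be the corresponding average of the forms $Q$. Using (4.1), we get

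$$\tfrac1{18}\|x\|^2\le\tfrac12\max_i\langle s_i,x\rangle^2\le\bar Q(x)\le96\,m^3\beta^2\|x\|^2 .$$

Hence $D\le\sqrt{1728}\,m^{3/2}\beta<42\,m^{3/2}\beta$, a contradiction. ∎

### 4.2 The hard problem

We build a chain of linear forms in response to the algorithm, as in Nemirovski's resisting oracle [20]. An exact linear solve would normally traverse such a chain at once. The pair of Lemma 4.1 cuts it after one link.

**Theorem 4.2 (lower bound).** *Let $g$ satisfy Assumption 1, let $x_0\in\operatorname{int}\operatorname{dom}g$ and $\delta>0$. Consider a Newton method with $k$ steps, where*

$$k+1\le\tfrac1{10}D(x_0,\delta)^{2/7}.$$

*There is a strongly convex quadratic $f$ with $F(x_0)-\inf F\le73\,\delta$ on which its output $\hat x$ satisfies*

$$F(\hat x)>F_{x_0,\delta}+\delta .$$

*Proof.* We keep the normalization above. Set $K=k+1$, $m=3K$ and $\beta=12K^2$. Then

$$42\,m^{3/2}\beta<(10K)^{7/2}\le D,$$

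so Lemma 4.1 provides $\sigma\in S$. We regard the output as a $K$-th step, whose model is the indicator of $\{\hat x\}$. Let $|\cdot|$ be the standard norm, and choose $\mu>0$ with $\frac\mu2|x|^2\le\frac14$ on $U$.

We will construct forms $a_t,d_t$ and vectors $p_t$ for $t=1,\dots,K$. With $a_0=d_0=0$, they define

$$v_t=(a_t+d_t)-(a_{t-1}-d_{t-1}),$$

$$f_t(x)=\frac\mu2|x|^2-\langle\sigma,x\rangle+\frac12\Big(\frac{\langle v_1,x\rangle}K-12\Big)^2+\frac1{2K}\sum_{j=2}^t\langle v_j,x\rangle^2 .$$

The loss will be $f=f_K$.

*Step 1: construction.* Let $\varphi_t$ be the $t$-th model. The minimizer of $\frac\mu2|x|^2+\langle w-\sigma,x\rangle+\varphi_t(x)$ is an affine function $x_t^0-H_tw$ of $w$, with $H_t$ symmetric positive semidefinite.

Let $Y_t$ be the span of

$$x_t^0,\qquad H_t(a_{t-1}-d_{t-1}),\qquad\text{and}\qquad H_tv_j,\ x_j,\ p_j\quad(j<t),$$

where $x_j$ denotes the $j$-th answer. Let $Z_t$ be the common kernel of the forms $a_j,d_j$ with $j<t$. Then $\dim Y_t\le3t-1<m$ and $\operatorname{codim}Z_t\le m$.

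Lemma 4.1, applied to $(H_t,Y_t,Z_t)$, yields $a_t,d_t,p_t$. Replacing $(a_t,p_t)$ by its opposite if necessary, we may assume $\langle d_t,p_t\rangle\ge0$. We answer with the minimizer $x_t$ of $f_t+\varphi_t$, together with $f_t(x_t)$ and $\nabla f_t(x_t)$.

*Step 2: the answers are those of $f$.* By optimality, $x_t=x_t^0-H_tw$ for some $w\in\operatorname{span}(v_1,\dots,v_t)$. Hence $x_t\in Y_t+\mathbb R\,H_t(a_t+d_t)$.

The form $a_t-d_t$ vanishes on $Y_t$. It also vanishes on $H_t(a_t+d_t)$, because

$$\langle a_t-d_t,H_t(a_t+d_t)\rangle=\langle a_t,H_ta_t\rangle-\langle d_t,H_td_t\rangle=0 .$$

Therefore

$$\langle a_t-d_t,x_t\rangle=0.\tag{4.4}$$

For $j>t$, the forms $a_j$ and $d_j$ vanish at $x_t\in Y_j$. So $\langle v_j,x_t\rangle=0$ for all $j>t$. The functions $f$ and $f_t$ thus have the same value and gradient at $x_t$, and $x_t$ minimizes $f+\varphi_t$. By induction, the method run on $f$ receives these answers and outputs $\hat x=x_K$.

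*Step 3: a good point exists.* By the choice of $Y_t$ and $Z_t$, the forms $a_j,d_j$ vanish at $p_t$ whenever $j\ne t$. Set $\theta_0=12K$, and define recursively

$$\xi_t=\frac{\theta_{t-1}}{\langle a_t+d_t,p_t\rangle},\qquad\theta_t=\xi_t\langle a_t-d_t,p_t\rangle .$$

Since $\langle a_t,p_t\rangle\ge12K^2$ and $\langle d_t,p_t\rangle\ge0$, we have $|\theta_t|\le|\theta_{t-1}|\le12K$ and $|\xi_t|\le1/K$. The point $y=\sum_t\xi_tp_t$ therefore lies in $U$. It satisfies $\langle v_1,y\rangle=12K$, and $\langle v_j,y\rangle=0$ for $j\ge2$. Hence

$$F_{0,1}\le F(y)\le\tfrac14+2+1=\tfrac{13}4 .$$

*Step 4: the output is bad.* Let $r_1=\langle v_1,\hat x\rangle-12K$, and $r_j=\langle v_j,\hat x\rangle$ for $j\ge2$. We have $\sum_jv_j=(a_K-d_K)+2\sum_td_t$. So (4.4) gives

$$\frac1K\sum_t\langle d_t,\hat x\rangle=6+\frac1{2K}\sum_jr_j .$$

The form $\sigma+\frac1K\sum_td_t$ belongs to $S$, by convexity. Consequently $g(\hat x)-\langle\sigma,\hat x\rangle\ge5+\frac1{2K}\sum_jr_j$, and

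$$F(\hat x)\ge5+\Big(\frac{r_1}{2K}+\frac{r_1^2}{2K^2}\Big)+\sum_{j=2}^K\frac{r_j+r_j^2}{2K}\ge5-\frac18-\frac18=\frac{19}4 .$$

This exceeds $F_{0,1}+1$. Finally, $F(0)=72$, and $F\ge-1$ because $\sigma\in S$. ∎

## 5 Consequences and illustrations

### 5.1 The characterization

Let $N(g)$ be the least $k$ with the following property. For each pair $(x_0,\delta)$, some Newton method with $k$ steps reaches $F_{x_0,\delta}+\delta$ on all strongly convex quadratics $f$ with $F(x_0)-F_{x_0,\delta}\le73\delta$. Theorems 3.5 and 4.2 combine as follows.

**Corollary 5.1.** *Under Assumption 1, for an absolute constant $C$,*

$$\tfrac1{10}D(g)^{2/7}-1\le N(g)\le C\,D(g)^3 .$$

*In particular, for any sequence of regularizers $g_n$ on $\mathbb R^n$, the following are equivalent.*

1. *The distortion $D(g_n)$ is bounded.*
2. *A constant factor can be gained on quadratic losses in a bounded number of Newton steps, that is, $N(g_n)$ is bounded.*
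3. *The guarantee of Theorem 3.5 can be achieved, for all convex differentiable losses, in $c_n\log(2\Delta/\varepsilon)$ Newton steps with $c_n$ bounded.*

*The equivalence also holds with "bounded" replaced by "polylogarithmic in $n$".*

The implication from 2 to 3 does not follow by restarting. After a gain of a constant factor, the solution need not lie in the indicatrix of the new point at the new scale. Lemma 3.4 is what restores this localization.

The characterization also provides a calculus, which is not apparent from the definition of $N$.

**Proposition 5.2.** *Let $g(x)=\sum_{i=1}^mg_i(B_ix-b_i)$, with $g_i$ finite and $B_i$ arbitrary matrices. If $g$ and the $g_i$ satisfy Assumption 1, then $D(g)\le m^{3/2}\max_iD(g_i)$. Hence $N(g)$ is bounded by a polynomial in $m$ and $\max_iN(g_i)$.*

*Proof.* Let $U_i$ be the indicatrix of $g_i$ at $(B_ix-b_i,\delta)$, and let $W=\bigcap_iB_i^{-1}U_i$. Second differences are convex in $h$, nonnegative, and vanish at $0$. So $W/m\subset U(x,\delta)\subset W$.

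Let $|\cdot|_i$ be the norm of an optimal inner ellipsoid of $U_i$. Then $W$ is within a factor $\sqrt m\max_iD(g_i)$ of the ellipsoid $\{h:\sum_i|B_ih|_i^2\le1\}$. ∎

### 5.2 Nested structures

Regularizers are often chosen because they offer many nested structures, such as supports or ranks. This feature is itself an obstruction to global acceleration.

**Proposition 5.3.** *If $\operatorname{epi}g$ has nonempty faces $G_1\subsetneq\dots\subsetneq G_\ell$, then $D(g)\ge\sqrt\ell/7$. Consequently, $N(g)\ge c\,\ell^{1/7}-1$ for an absolute constant $c>0$.*

*Proof.* We may assume $G_\ell=\operatorname{epi}g$. Let $G_0=\emptyset$, and pick $y_i\in(G_i\setminus G_{i-1})\times\{1\}$, with $y_\ell\in\operatorname{int}\mathcal K$. Since $G_{i-1}$ is a face, no nonnegative combination of $y_1,\dots,y_{i-1}$ dominates $y_i$.

Fix $\theta\in(0,1)$. For any positive weights $\epsilon_j$, we then have

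$$\theta\sum_{j\le i}\epsilon_jy_j-\epsilon_iy_i\notin\mathcal K .$$

As $\mathcal K$ is closed, this persists when sufficiently small later terms are added to the sum. We can therefore choose the weights successively so that $z=\sum_j\epsilon_jy_j$ satisfies $\|\epsilon_iy_i\|_z\ge\theta$ for all $i$. Inequality (3.1) gives $\ell\theta^2\le\bar D^2$, and we let $\theta\to1$. ∎

Thus every polyhedral $g$ satisfying Assumption 1 has $\sqrt n/7\le D(g)\le\sqrt n$. For the nuclear norm on $m\times m$ matrices, the positive semidefinite matrices supported on the leading $r\times r$ block give a face for each $r$. Hence $D(g)\ge\sqrt m/7$. For both running examples of [5], no Newton method has a global, condition-free bound that is polylogarithmic in the dimension.

### 5.3 Comparison with self-concordance

Let $\Phi$ be a $\nu$-self-concordant barrier for $\operatorname{epi}g$, and let $z$ be an interior point. The Dikin ellipsoid at $z$ is contained in $\operatorname{epi}g$. Moreover, every $y\in\operatorname{epi}g$ with $\langle\nabla\Phi(z),y-z\rangle\ge0$ is at local distance at most $\nu+2\sqrt\nu\le3\nu$ from $z$ [22, Ch. 5].

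So the symmetric set $(\operatorname{epi}g-z)\cap(z-\operatorname{epi}g)$ lies between the centered Dikin ellipsoid and its dilation by $3\nu$. For $z=(x,g(x)+\delta/2)$, this set projects onto $U(x,\delta)$. Therefore

$$D(g)\le3\nu .$$

No reverse inequality holds, even up to a power.

**Proposition 5.4.** *For $n\ge3$, the function $g(x)=\frac12|x|^2+\frac12|x_+|^2$ has $D(g)\le\sqrt2$. Every self-concordant barrier for its epigraph has parameter $\nu\ge c\,n^{1/7}$, with $c>0$ absolute.*

The proof is in Appendix A. This function is easy to handle by other means. Its role is to show that the barrier parameter cannot replace $D(g)$ in Corollary 5.1.

## 6 Concluding remarks

We have characterized, up to polynomial factors, the regularizers for which Newton steps are globally effective. The condition involves only the second differences of $g$.

Three limitations remain.

- **The exponents $2/7$ and $3$ do not match.** For the $\ell_1$ norm, interior-point methods need $O(\sqrt n)=O(D(g))$ steps per constant factor. We do not know whether a bound linear in $D(g)$ holds for every $g$.
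- **The lower bound concerns deterministic methods with convex models.**
- **Computations on $g$ alone are not counted.** For a general $g$, we give no efficient way to compute the ellipsoids or the centering step. When $\mathcal K$ has a tractable logarithmically homogeneous barrier, its Hessian provides the ellipsoids and its proximity operator provides the centering step, with constants governed by its parameter.

## A Proof of Proposition 5.4

The bound on $D(g)$ is Example 2.3. Let $\Phi$ be a $\nu$-self-concordant barrier for $\operatorname{epi}g$. We use it to build a smooth approximation of $g$, and then apply the symmetrization argument of Nemirovskii and Semenov [21].

Besides the facts recalled in Section 5.3, we use three standard properties [22, Ch. 5]. For $z$ interior:

- $\langle\nabla\Phi(z),y-z\rangle\le\nu$ for all $y\in\operatorname{epi}g$;
- a recession direction $e$ has local norm at most $-\langle\nabla\Phi(z),e\rangle$;
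- partial minimization preserves self-concordance.

*Step 1: smoothing.* Let $\tilde g(x)=\min_t\{t+\Phi(x,t)\}$. The minimum is attained, because $\Phi$ blows up at the boundary and decreases at most logarithmically in $t$.

At the minimizer $z=(x,t)$, we have $\partial_t\Phi(z)=-1$. The vertical unit vector thus has local norm at most $1$, and so $t\ge g(x)+1$. The first property then gives, for all $h$,

$$\langle\nabla\tilde g(x),h\rangle\le g(x+h)-g(x)+\nu\le\langle\nabla g(x),h\rangle+|h|^2+\nu .$$

Hence $|\nabla\tilde g-\nabla g|\le2\sqrt\nu$.

For $|h|\le1$, both points $z\pm(h,\langle\nabla g(x),h\rangle)$ lie in $\operatorname{epi}g$. This displacement therefore has local norm at most $3\nu$, which gives $\nabla^2\tilde g\preceq9\nu^2I$. By self-concordance, $\nabla^2\tilde g$ is $54\nu^3$-Lipschitz.

Averaging $\tilde g$ over all permutations of the coordinates preserves this Lipschitz bound and the gradient estimate. So we may assume that $\tilde g$ is symmetric.

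*Step 2: comparing slopes.* Let $n'=\lfloor n/3\rfloor$, $\ \eta=2\sqrt{\nu/n'}$ and $r=8\eta$. Take a point $x$ whose coordinates are $-r$, $0$ or $r$, each value occurring at least $n'$ times.

By symmetry, $\nabla\tilde g(x)$ takes constant values $\gamma_-,\gamma_0,\gamma_+$ on the three groups of coordinates. These are within $\eta$ of $-r$, $0$ and $2r$ respectively. The slopes

$$\kappa_1=\frac{\gamma_0-\gamma_-}r,\qquad\kappa_2=\frac{\gamma_+-\gamma_0}r$$

thus satisfy $\kappa_2-\kappa_1\ge1-4\eta/r=1/2$.

Pick indices $i,j,l$ in the three groups, and let $M=\nabla^2\tilde g(x)$. Swapping two coordinates of $x$ swaps those of $\nabla\tilde g(x)$. Taylor's formula, applied to the three swaps, gives

$$|(M-\kappa_1I)(e_i-e_j)|\le54\nu^3r,\qquad|(M-\kappa_2I)(e_j-e_l)|\le54\nu^3r,$$

$$\big|\big(M-\tfrac{\kappa_1+\kappa_2}2I\big)(e_i-e_l)\big|\le108\nu^3r .$$

Add the first two vectors and subtract the third. The matrix $M$ cancels, and the $j$-th coordinate of the result is $\kappa_1-\kappa_2$. Therefore

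$$\tfrac12\le216\,\nu^3r=3456\,\nu^{7/2}/\sqrt{n'},$$

which gives $\nu\ge c\,n^{1/7}$. ∎
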